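# Minimizing functions with bounded interaction of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed that the black-box complexity of convex minimization is governed by the variation of subgradients, so that a linear term in the objective costs nothing. We show that an unknown *separable* term, however steep or nonsmooth, costs only logarithmic factors. Split the variables into blocks of dimension at most $b$. Assume that when some blocks move by a distance $d$, the part of the subgradient in the remaining blocks changes by at most $M+Ld$. Then, over a product set in high dimension, the complexity of reaching accuracy $\varepsilon$ from distance $R$ is $b\,(\sqrt{LR^2/\varepsilon}+M^2R^2/\varepsilon^2)$, up to logarithmic factors. The method is deterministic and bounds the primal-dual gap. The lower bound holds for randomized methods.

**Keywords:** convex optimization, black-box methods, separable functions, cutting planes, monotone operators, lower complexity bounds.

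## 1 Introduction

**Motivation.** Consider the problem

$$\min_x\{f(x):\ x\in Q\},\tag{1.1}$$

where $f$ is convex and is known only through an oracle returning $f(x)$ and a subgradient $g(x)$. In [13], Nesterov proved that the efficiency of dual averaging depends on the variation of $g$, whatever its magnitude. The method removes a hidden linear part of $f$ by itself. More generally, suppose that

$$\|g(x)-g(y)\|\le M+L\|x-y\|,\qquad x,y\in Q,\tag{1.2}$$

and that a solution lies within distance $R$ of the starting point. Then the optimal number of oracle calls in high dimension is of order

$$N_\varepsilon=1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{M^2R^2}{\varepsilon^2}\tag{1.3}$$

(see [8], [12]). Finer measures of variation were developed in [3], [16], [17].

These measures vanish only on affine functions. However, a separable function on a box is almost as easy as a linear one, since all its coordinates can be bisected at once. Is such a function also harmless as a hidden *part* of the objective? The term $\tau\|x-a\|_1$ on $\mathbb R^n$ has variation $2\tau\sqrt n$ in every neighborhood of $a$, so the estimates above grow polynomially with $\tau$ and $n$. Composite methods [15] are insensitive to this term, but it must be given to them explicitly.

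In this paper we show that it need not be given. Let $E=E_1\times\dots\times E_n$ with $\dim E_i\le b$, and let $Q=Q_1\times\dots\times Q_n$. Denote by $x^i$ the $i$th block of $x$. We impose (1.2) *only on the blocks that did not move*:

$$\Big(\sum_{i:\ x^i=y^i}\|g^i(x)-g^i(y)\|^2\Big)^{1/2}\le M+L\|x-y\|,\qquad x,y\in Q.\tag{1.4}$$

We call this condition *bounded interaction*. Here are two examples.

- Let $f(x)=h(x)+\sum_i\varphi_i(x^i)$, where $h$ satisfies (1.2) and the $\varphi_i$ are arbitrary convex functions, each with a fixed choice of subgradients. Then (1.4) holds with the constants of $h$.
- Let $f$ be twice continuously differentiable, and let its Hessian *with the diagonal blocks deleted* have norm at most $L$. Then (1.4) holds with $M=0$.

We prove that the complexity of the class (1.4) is

$$b\cdot N_\varepsilon\tag{1.5}$$

up to logarithmic factors. For $b=1$, a black-box method therefore matches the composite methods, and the diagonal of the Hessian enters the estimate only through a logarithm. For a single block we recover the cutting-plane estimate, again up to logarithms. Between these extremes, the two classical complexities multiply.

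We are not aware of an earlier bound for the class (1.4) that is polylogarithmic both in the number of blocks and in the size of the separable part. The closest results are of three kinds. In [4], sums of nonsmooth functions of few variables are minimized with a separate oracle for each summand. The method of [5] adapts to the dimension of the span of the subgradients, which here can be the whole space. The method of [7] competes with the best diagonal scaling of a smooth function, with an overhead polynomial in the dimension.

Several of our tools have known origins. The method of centers of gravity is classical [12], and log-concave reweighting was used against corrupted answers in [18]. Accuracy certificates for cutting planes come from [11]. Our outer schemes are standard methods with inexact steps, as in [2], [10], [14]. The lower bound uses a smoothed maximum, as in [6].

Section 2 introduces gap functions and proves two auxiliary lemmas. Section 3 constructs an approximate proximal step and derives the upper bound. Section 4 extends the method to monotone operators. Section 5 shows that the product (1.5) is unavoidable.

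**Notations and generalities.** All norms are Euclidean, and $a_+=\max\{a,0\}$. The sets $Q_i$ are closed and convex. We fix $x_0\in Q$ and put $Q_R=\{x\in Q:\ \|x-x_0\|\le R\}$. Intersecting $Q_i$ with the ball of radius $R$ around $x_0^i$ does not change $Q_R$, and we assume that this has been done. Thus $\operatorname{diam}Q\le D:=2R\sqrt n$. We also assume that

$$\langle g(x),u-w\rangle\le V,\qquad x,u,w\in Q.\tag{1.6}$$

The constant $V$ appears only through

$$\Lambda=\ln\Big(2+\dim E+\frac{V+MR+LR^2}{\varepsilon}\Big).$$

The blocks and the constants $M,L,R,V$ are known to the method. All test points belong to $Q$. We count only oracle calls, and auxiliary computations are exact.

We use two published facts.

**F1** (Grünbaum's inequality; see [9]). Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

**F2** (Debrunner and Flor [1]). Let $P$ be a nonempty compact convex set, $\gamma$ a monotone map on $P$, and $\phi$ a continuous map on $P$. Then there is $w_*\in P$ such that $\langle\gamma(w)+\phi(w_*),w-w_*\rangle\ge0$ for all $w\in P$.

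## 2 Gap functions, decoupling and soft cuts

Until Theorem 2, the oracle $g$ can be any single-valued monotone map on $Q$ satisfying (1.4) and (1.6).

A *protocol* $\pi$ is a finite family of test points $z_s\in Q$ with weights $\pi_s\ge0$ summing to one. Its *gap function* is

$$\delta_\pi(w)=\sum_s\pi_s\langle g(z_s),z_s-w\rangle.\tag{2.1}$$

Condition (1.4) does not provide a separable part of $g$. Our first lemma constructs one on any finite sample, by averaging.

Take $x_1,\dots,x_T\in Q$. Let $Z$ be the random point with blocks $Z^i=x^i_{\tau_i}$, where the indices $\tau_i$ are independent and uniform on $\{1,\dots,T\}$. Denote by $Z[i,w]$ the point $Z$ with its $i$th block replaced by $w\in Q_i$. Put

$$\gamma^i(w)=\mathbb E\,g^i(Z[i,w]),\qquad \gamma(x)=\big(\gamma^1(x^1),\dots,\gamma^n(x^n)\big).\tag{2.2}$$

Each $\gamma^i$ is monotone on $Q_i$, and $|\langle\gamma^i(w),u-v\rangle|\le V$ for $w,u,v\in Q_i$. The map $\gamma$ does not change if the whole sample is repeated, or if its entries are permuted separately in each block.

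**Lemma 1** *Let $T=2^k$, and let $d$ be the diameter of $\prod_i\{x_1^i,\dots,x_T^i\}$. Then*

$$\frac1T\sum_{t=1}^T\|g(x_t)-\gamma(x_t)\|^2\le2k^2(M+Ld)^2.\tag{2.3}$$

**Proof:**
For a dyadic interval $A\subseteq\{1,\dots,T\}$, define $\gamma_A$ by (2.2) with indices uniform on $A$. Then $\gamma_{\{t\}}(x_t)=g(x_t)$, and the full interval gives $\gamma$.

Let $A^+$ be the dyadic parent of $A$. Draw independent indices $\tau_i$ uniformly from $A^+$. Put $\tau_i'=\tau_i$ if $\tau_i\in A$, and otherwise draw $\tau_i'$ uniformly from $A$. The indices $\tau_i'$ are independent and uniform on $A$. For the corresponding points $Z,Z'$ and any $t\in A$,

$$\gamma^i_{A^+}(x_t^i)-\gamma^i_A(x_t^i)=\mathbb E\,[\,g^i(Z)-g^i(Z')\mid\tau_i=t\,].$$

The points $Z$ and $Z'$ agree in every block with $\tau_i\in A$. Hence Jensen's inequality and (1.4) give

$$\sum_{t\in A}\|\gamma_{A^+}(x_t)-\gamma_A(x_t)\|^2\le2|A|\;\mathbb E\sum_{i:\ \tau_i\in A}\|g^i(Z)-g^i(Z')\|^2\le2|A|(M+Ld)^2.$$

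So one dyadic level changes the array by at most $\sqrt2(M+Ld)$ in root mean square. The triangle inequality over the $k$ levels proves (2.3). □

The errors in (2.3) are small only on average, while one wrong cut can ruin a cutting-plane method. We therefore make the cuts soft. Let $P$ be a nonempty compact convex set of dimension at most $b$, with Lebesgue measure on its affine hull, and let $\theta>0$.

> **Iteration** ($t=1,\dots,K$):
>
> 1. Let $w_t$ be the mean of the density on $P$ proportional to $\exp(-\sum_{s<t}\ell_s(w))$.
> 2. Receive a vector $q_t$ and set $\ell_t(w)=\big(1+\langle q_t,w-w_t\rangle/\theta\big)_+$.  (2.4)

**Lemma 2** *Let $\kappa\in(0,1]$ satisfy $\kappa\langle q_t,u-w\rangle\le\theta/16$ for all $t$ and all $u,w\in P$. If $K\ge16\,b\ln(1/\kappa)$, then there is $a\in[0,1]^K$ such that*

$$\sum_{t=1}^Ka_t\big(\theta+\langle q_t,w-w_t\rangle\big)\ge\frac{\theta K}8,\qquad w\in P.\tag{2.5}$$

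**Proof:**
Denote $I_t=\int_P\exp(-\sum_{s\le t}\ell_s)$. We have $\ell_t\ge0$ everywhere, and $\ell_t\ge1$ on a half-space containing $w_t$. By F1,

$$I_t\le\big(1-e^{-1}(1-e^{-1})\big)I_{t-1}\le e^{-1/4}I_{t-1}.$$

Fix $w\in P$. On the set $w+\kappa(P-w)$ we have $\ell_t\le\ell_t(w)+\frac1{16}$. Therefore

$$e^{-K/4}I_0\ge I_K\ge\kappa^bI_0\exp\Big(-\sum_t\ell_t(w)-\frac K{16}\Big).$$

Thus $\sum_t\ell_t(w)\ge K/8$. Since $\theta\sum_t\ell_t(w)$ is the maximum of the left-hand side of (2.5) over $a\in[0,1]^K$, the minimax theorem completes the proof. □

## 3 Bounded interaction of variables

Round $b$ up to a power of two. Let $J\ge16$ be a power of two, and put

$$K=64bJ,\qquad\chi=\sqrt J\,\log_2(32KJ^2).$$

The following procedure receives $y\in Q$ and $\mu>0$. First, every block looks for its own certificate in balls of doubling radius. These certificates have different weights in different blocks. The second part merges them into a single protocol by new oracle calls.

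> **Procedure $\mathcal P(y,\mu)$**
>
> **Initialization:** Declare all blocks active. Set $\rho_j=2^{j+1-J}D$ and $\theta_j=\mu\rho_j^2/512$.
>
> **Search** ($j=1,\dots,J$):
>
> 1. Run (2.4) in all active blocks simultaneously, with $P=\{w\in Q_i:\|w-y^i\|\le\rho_j\}$ and $\theta=\theta_j$. The test point $x_t$ consists of the current means in the active blocks and of $y^i$ in the others. Block $i$ receives $q_t=g^i(x_t)+\mu(x_t^i-y^i)$.
> 2. Stop an active block $i$ if there are weights $\omega_1,\dots,\omega_K\in[0,16/K]$, summing to one, such that for all $w\in Q_i$
> $$\sum_t\omega_t\Big[\langle g^i(x_t),x_t^i-w\rangle+\frac\mu2\|x_t^i-y^i\|^2\Big]-\frac\mu2\|w-y^i\|^2\le2\theta_j.\tag{3.1}$$
> This block stores its $K$ points $x_t^i$, the radius $r_i=\rho_j$, and the vector $p=K\omega$.
>
> **Replay** ($l=1,\dots,J$):
>
> 1. In each block, choose integers $\nu_t$ with $\lfloor p_t\rfloor\le\nu_t\le\lfloor2p_t\rfloor$ and $\sum_t\nu_t=K$. List the stored points, repeating $x_t^i$ exactly $\nu_t$ times. Replace $p$ by $2p-\nu$.
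> 2. For $s=1,\dots,K$, form $z_{l,s}$ from the $s$th entries of the lists and call the oracle there. Give this point the weight $2^{-l}/K$ if $l<J$, and $2^{1-J}/K$ if $l=J$.
>
> **Output:** The protocol $\pi$ formed by the points $z_{l,s}$.

We assume that

$$\mu\ge2^{14}\chi\Big(L+\frac MD\Big),\qquad\mu D^2\ge2^{-J}V.\tag{3.2}$$

On every set $P$ we have $\langle q_t,u-w\rangle\le V+\mu D^2\le2^{J+1}\mu D^2$, while $\theta_j\ge2^{-2J-5}\mu D^2$. Hence Lemma 2 applies to every run with $\kappa=2^{-4J}$.

For the analysis, let $\gamma$ be the map (2.2) built from all $JK$ search points. Let $d$ be the corresponding diameter, and put $B=M+Ld$. By Lemma 1,

$$\sigma_i^2:=\frac1K\sum_{\text{search points }x}\|g^i(x)-\gamma^i(x^i)\|^2\quad\text{satisfy}\quad\sum_i\sigma_i^2\le2\chi^2B^2.\tag{3.3}$$

**Lemma 3** *Every block stops. Its stored points and weights satisfy, for all $w\in Q_i$,*

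$$\sum_t\omega_t\langle g^i(x_t),x_t^i-w\rangle\le\frac\mu2\|w-y^i\|^2-\frac{\mu r_i^2}{256}+\frac{\mu\rho_1^2}{64}+\frac{288\sigma_i^2}\mu.\tag{3.4}$$

**Proof:**
Fix a block and omit its index. By F2, there is $w_*$ such that $\langle\gamma(w)+\mu(w_*-y),w-w_*\rangle\ge0$ for all feasible $w$. Denote $\Delta=\|w_*-y\|$. Within one run, let $e_t$ be the difference between the answer at step $t$ and $\gamma(x_t)$. Then

$$\langle q_t,x_t-w_*\rangle\ge\mu\|x_t-w_*\|^2-\|e_t\|\,\|x_t-w_*\|\ge\frac\mu2\|x_t-w_*\|^2-\frac{\|e_t\|^2}{2\mu}.\tag{3.5}$$

For weights $\omega$, put $\psi(w)=\sum_t\omega_t\langle q_t,x_t-w\rangle$. The left-hand side of (3.1) equals

$$\psi(w)-\frac\mu2\sum_t\omega_t\|x_t-w\|^2.\tag{3.6}$$

Let us show first that the test succeeds whenever the current radius satisfies

$$\rho\ge\max\{2\Delta,\ 64\sigma/\mu\}.\tag{3.7}$$

In this case $w_*\in P$ and $\sigma^2\le\mu\theta/8$. Substituting $w_*$ in (2.5) and using (3.5), we get

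$$\theta\sum_ta_t\ge\frac{\theta K}8-\frac{K\sigma^2}{2\mu}\ge\frac{\theta K}{16}.$$

Hence the weights $\omega_t=a_t/\sum_sa_s$ do not exceed $16/K$. Moreover, (2.5) gives $\psi\le\theta$ on $P$. With $\bar x=\sum_t\omega_tx_t$, inequality (3.5) yields

$$\theta\ge\psi(w_*)\ge\frac\mu2\|\bar x-w_*\|^2-\theta.$$

So $\psi(w_*)\ge-\theta$ and $\|\bar x-w_*\|\le\rho/2$.

Take a feasible $w$ and put $s=2\|w-w_*\|/\rho$. If $s\le1$, then $w\in P$. If $s>1$, then $w'=w_*+(w-w_*)/s\in P$, and

$$\psi(w)=s\psi(w')-(s-1)\psi(w_*)\le(2s-1)\theta.$$

In both cases $\psi(w)\le\theta+4\theta\|w-\bar x\|/\rho$. Therefore (3.6) is at most

$$\theta+\frac{4\theta}\rho\|w-\bar x\|-\frac\mu2\|w-\bar x\|^2\le\theta+\frac{8\theta^2}{\mu\rho^2}\le2\theta,$$

and the test succeeds. By (3.2), (3.3) and $d\le D$, the last radius $\rho_J=2D$ satisfies (3.7). Thus the block stops.

Now let $r$ be its stopping radius and $\omega$ its stored weights. Either $r=\rho_1$, or $r/2$ violates (3.7). Hence

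$$r^2\le\rho_1^2+16\Delta^2+2^{14}\sigma^2/\mu^2.\tag{3.8}$$

Apply (3.1) at $w_*$. By (3.6) and the first inequality in (3.5),

$$\sum_t\omega_t\Big[\frac\mu4\|x_t-w_*\|^2-\frac{\|e_t\|^2}\mu\Big]\le\frac{\mu r^2}{256}.$$

Consequently, $\sum_t\omega_t\|x_t-w_*\|^2\le r^2/64+64\sigma^2/\mu^2$. Denoting $S=\sum_t\omega_t\|x_t-y\|^2$, we obtain $\Delta^2\le2S+r^2/32+128\sigma^2/\mu^2$. Together with (3.8), this gives

$$S\ge\frac{r^2}{64}-\frac{\rho_1^2}{32}-\frac{576\sigma^2}{\mu^2}.$$

Substitution in (3.1) proves (3.4). □

The negative term in (3.4) pays for the errors that the blocks cause in one another.

**Theorem 1** *Under conditions (3.2), procedure $\mathcal P(y,\mu)$ makes $128bJ^2$ oracle calls, and its output satisfies*

$$\delta_\pi(w)\le\mu\|w-y\|^2+\eta,\qquad w\in Q,\tag{3.9}$$

*where $\eta=2^{17}\chi^2M^2/\mu+2^{1-J}n(V+\mu D^2)$.*

**Proof:**
Consider the replay in one block. The vector $p$ stays nonnegative with sum $K$. Thus $\sum_t\lfloor p_t\rfloor\le K\le\sum_t\lfloor2p_t\rfloor$, and the integers $\nu_t$ exist. Each $p_t$ grows by at most one per level. Hence at level $l$ we have $\nu_t\le2(15+l)\le32l$. Marking the levels by superscripts, we also have

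$$K\omega=\sum_{l=1}^J2^{-l}\nu^{(l)}+2^{-J}p^{(J)}.$$

So the weights that $\pi$ gives to the stored points differ from $\omega$ by at most $2^{1-J}$ in the $\ell_1$-norm.

Fix $l$, and let $c_l$ be the least power of two not smaller than $32l$. Then $c_l\le\min\{64l,32J\}$. Repeat the search sample $c_l$ times. Since $\nu_t\le c_l$, we can permute its entries in each block so that the first $K$ points become $z_{l,1},\dots,z_{l,K}$. The new sample lies in $Q$ and has the same $\gamma$ and $d$. Lemma 1 gives

$$\sum_s\|g(z_{l,s})-\gamma(z_{l,s})\|^2\le128\,l\,K\chi^2B^2.$$

The mean of $l$ under $\pi$ is at most 2. Therefore

$$\sum_{l,s}\pi_{l,s}\|g(z_{l,s})-\gamma(z_{l,s})\|^2\le256\chi^2B^2.\tag{3.10}$$

Denote $r=(\sum_ir_i^2)^{1/2}$ and $\xi=\|w-y\|$. Then $d\le2r$ and $\|z_{l,s}-w\|\le r+\xi$. We pass from $\delta_\pi(w)$ to the sum of the left-hand sides of (3.4) in three steps.

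1. Replace $g$ by $\gamma$. By (3.10), the error is at most $16\chi B(r+\xi)$.
2. The expression is now a sum over blocks. In each block, replace the weights by $\omega$. The total error is at most $2^{1-J}nV$.
3. Replace $\gamma^i(x_t^i)$ by the search answer $g^i(x_t)$. Since $\omega_t\le16/K$, the error is at most $\sum_i4\sigma_i(r_i+\|w^i-y^i\|)\le6\chi B(r+\xi)$.

Thus, by (3.3) and (3.4),

$$\begin{aligned}\delta_\pi(w)&\le\frac\mu2\xi^2-\frac{\mu r^2}{256}+\frac{576\chi^2B^2}\mu+22\chi B(r+\xi)+2^{1-J}n(V+\mu D^2)\\&\le\mu\xi^2-\frac{\mu r^2}{512}+\frac{2^{16}\chi^2B^2}\mu+2^{1-J}n(V+\mu D^2).\end{aligned}$$

Finally, $B^2\le2M^2+8L^2r^2$, and $2^{19}\chi^2L^2/\mu\le\mu/512$ by (3.2). □

Let us return to problem (1.1). Put $A_k=k(k+1)/2$.

> **Initialization:** Set $v_0=x_0$ and $\Psi_0(w)=2\mu\|w-x_0\|^2$.
>
> **Iteration** ($k=1,\dots,N$):
>
> 1. Set $y_k=(A_{k-1}x_{k-1}+kv_{k-1})/A_k$ and compute $\pi=\mathcal P(y_k,\mu)$.
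> 2. Set $x_k=\sum_s\pi_sz_s$ and $f_k(w)=\sum_s\pi_sf(z_s)-\delta_\pi(w)$.
> 3. Set $\Psi_k=\Psi_{k-1}+kf_k$ and $v_k=\arg\min_Q\Psi_k$.  (3.11)

Each $f_k$ is an affine minorant of $f$ on $Q$. So is $\hat f_N=A_N^{-1}\sum_{k=1}^Nkf_k$.

**Theorem 2** *Let the oracle of problem (1.1) satisfy (1.4) and (1.6). Let $J$ be the least power of two exceeding $C\Lambda$, where $C$ is a sufficiently large absolute constant. Choose*

$$N=\Big\lceil2^{23}\Big(1+\sqrt{\chi LR^2/\varepsilon}+\chi^2M^2R^2/\varepsilon^2\Big)\Big\rceil,\qquad\mu=\frac{\varepsilon N^2}{16R^2}.$$

*Then method (3.11) ensures*

$$f(x_N)-\min_{Q_R}f\le f(x_N)-\min_{Q_R}\hat f_N\le\varepsilon.$$

*It makes $O(b\Lambda^2N)$ oracle calls, where $\chi=O(\sqrt\Lambda\ln(2b\Lambda))$. In particular, this number is $O(\Lambda^5\,bN_\varepsilon)$.*

**Proof:**
We have $N^2\ge2^{46}\chi LR^2/\varepsilon$ and $N^2\ge N\ge2^{24}\chi MR/\varepsilon$. This gives the first condition in (3.2). Further, $\mu D^2=\varepsilon nN^2/4$ and $\ln N=O(\Lambda+\ln J)$. Hence, for large $C$, the second condition holds as well, and

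$$N\cdot2^{1-J}n(V+\mu D^2)\le\varepsilon/2.\tag{3.12}$$

By convexity and Theorem 1,

$$f(x_k)\le f_k(w)+\mu\|w-y_k\|^2+\eta,\qquad w\in Q.\tag{3.13}$$

We prove by induction that $A_kf(x_k)\le\min_Q\Psi_k+\eta\sum_{j\le k}A_j$. This is trivial for $k=0$. For $k\ge1$, take $v\in Q$ and put $w=(A_{k-1}x_{k-1}+kv)/A_k$. Then $w-y_k=k(v-v_{k-1})/A_k$. Using strong convexity of $\Psi_{k-1}$ and the inequality $k^2\le2A_k$, we get

$$\begin{aligned}\Psi_k(v)+\eta\sum_{j<k}A_j&\ge A_{k-1}f(x_{k-1})+kf_k(v)+2\mu\|v-v_{k-1}\|^2\\&\ge A_k\big[f_k(w)+\mu\|w-y_k\|^2\big]\ \overset{(3.13)}{\ge}\ A_k\,[f(x_k)-\eta].\end{aligned}$$

This completes the induction. Dividing by $A_N$ and using (3.12), we obtain

$$f(x_N)-\min_{Q_R}\hat f_N\le\frac{4\mu R^2}{N^2}+N\eta\le\frac\varepsilon4+\frac{2^{21}\chi^2M^2R^2}{\varepsilon N}+\frac\varepsilon2\le\varepsilon.\qquad\square$$

As in [13], the dependence on a linear part can be removed completely. Suppose that $Q_R$ contains a minimizer of (1.1), and that $\|g(x)-g(y)\|\le G$ on $Q$. After one call, restrict $Q_i$ to the points where $\langle g^i(x_0),\cdot\rangle$ exceeds its minimum over $Q_i$ by at most $2GR$. No minimizer of $f$ is lost, because moving a violating block to the minimizer of this linear function decreases $f$. On the new set we can take $V=4nGR$ and start from the projection of $x_0$.

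## 4 General problems

Theorem 1 uses only monotonicity of the oracle. It therefore applies to saddle-point problems, monotone games and variational inequalities. In a game, (1.4) bounds the influence of the players on one another. The sensitivity of a player to its own strategy enters only through $V$.

For these problems we combine $\mathcal P$ with dual averaging.

> **Initialization:** Set $v_0=x_0$ and $\Psi_0(w)=\mu\|w-x_0\|^2$.
>
> **Iteration** ($k=1,\dots,N$):
>
> 1. Compute the protocol $\pi^{(k)}=\mathcal P(v_{k-1},\mu)$.
> 2. Set $\Psi_k=\Psi_{k-1}-\delta_{\pi^{(k)}}$ and $v_k=\arg\min_Q\Psi_k$.  (4.1)

**Theorem 3** *Let $g$ be monotone and satisfy (1.4) and (1.6). Choose $J$ as in Theorem 2, and put*

$$N=\big\lceil2^{23}\big(1+\chi LR^2/\varepsilon+\chi^2M^2R^2/\varepsilon^2\big)\big\rceil,\qquad\mu=\frac{\varepsilon N}{4R^2}.$$

*Then, after $O(b\Lambda^2N)$ oracle calls, the average $\bar\pi$ of the protocols $\pi^{(k)}$ satisfies $\max_{Q_R}\delta_{\bar\pi}\le\varepsilon$.*

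**Proof:**
Conditions (3.2) and (3.12) are checked as before. By (3.9), for every $w\in Q$,

$$\Psi_k(w)\ge\min_Q\Psi_{k-1}+\mu\|w-v_{k-1}\|^2-\delta_{\pi^{(k)}}(w)\ge\min_Q\Psi_{k-1}-\eta.$$

Hence $\Psi_N\ge-N\eta$ on $Q$. For $w\in Q_R$ this gives $\delta_{\bar\pi}(w)\le\mu R^2/N+\eta\le\varepsilon$. □

By monotonicity, the mean $\bar x$ of $\bar\pi$ satisfies $\langle g(w),\bar x-w\rangle\le\varepsilon$ for all $w\in Q_R$.

## 5 Lower complexity bound

One oracle call reports on all blocks. One might therefore hope to study them in parallel, and to pay $b+N_\varepsilon$ in place of $bN_\varepsilon$. This is impossible.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $b\ge1$ and*

$$m=\Big\lfloor c_0\Big(\sqrt{LR^2/\varepsilon}+M^2R^2/\varepsilon^2\Big)\Big\rfloor\ge2.$$

*There is a product $Q$ of $O(bm^6)$ convex sets of dimension at most $b$ on which every randomized method making fewer than $c_0bm/\ln(bm)$ calls has error greater than $\varepsilon$, with probability at least $1/2$, for some convex function. This function has a minimizer in $Q_R$, and its oracle satisfies (1.4) and (1.6) with $V\le\varepsilon(bm)^{O(1)}$.*

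For these problems $\Lambda=O(\ln(bm))$. Thus Theorems 2 and 4 agree up to a power of $\ln(bN_\varepsilon)$.

We hide $m$ *locks* among many blocks. A lock becomes visible only after the preceding one is opened, and opening it takes almost $b$ calls.

**Proof:**
Put $d=b-1$. Let $k$ be the largest even integer not exceeding $c_1d/\ln(bm)$, where $c_1$ is a small absolute constant. Until the last step, assume that $k\ge2$.

*1. A lock.* Write a block as $(y,t)\in\mathbb R^d\times\mathbb R$. Draw $v,a_1,\dots,a_k$ independently from $\mathcal N(0,I/d)$, and put $c=v+\frac8{\sqrt k}\sum_sa_s$. Define

$$A=\langle c,y\rangle-\tfrac34t,\qquad H=\langle v,y\rangle-\tfrac12t,\qquad\Phi=32\sqrt k\max_s\langle a_s,y\rangle-t,$$

$$\varphi=(\Phi+H_+)_+,\qquad\Pi=\min\{A,H_+\}.$$

The function $\varphi$ is convex and nonnegative. Further,

$$\varphi-\Pi=\max\{-A,\ \Phi+H_+-A,\ \Phi,\ -H_+\}.$$

The last entry can be dropped. Indeed, if $\Phi\ge0$, it is at most $\Phi$. If $\Phi<0$, then $A-H\le\Phi/4<0$, so it is at most $-A$. Hence $\varphi-\Pi$ is convex, and so is $\varphi-p\Pi$ for every $p\in[0,1]$.

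For a continuous piecewise linear function $F$, let $F'(x)$ be its gradient at $x+\tau e_1+\dots+\tau^be_b$ for all small $\tau>0$, where $e_1$ is the direction of $t$. This operation is linear in $F$, and it gives a subgradient when $F$ is convex.

Call the lock *good* if, for all $s$,

$$\tfrac{15}{16}\le\|v\|\le\tfrac{17}{16},\qquad\|c\|\le9,\qquad\|a_s\|\le2,\qquad|\langle a_s,v\rangle|\le\frac{\|v\|}{128\sqrt k}.$$

By Gaussian tail bounds, this fails with probability $O(k)e^{-\Omega(d/k)}$. For a good lock, $\Pi$ is 10-Lipschitz, and $|\Pi|\le10t$ when $\|y\|\le t$. At the point $(v/\|v\|,1)$ we have $A\ge\frac18$, $\frac7{16}\le H\le\frac9{16}$ and $\Phi\le-\frac34$. Thus at this point

$$\varphi=0,\qquad\Pi\ge\tfrac18.\tag{5.1}$$

*2. The objective.* Put

$$r=\frac R{\sqrt{2m}},\qquad\beta=\frac r{96m},\qquad\alpha=\frac{64\varepsilon}r,\qquad n_0=\big\lceil10bm^2(120R/\beta)^2\big\rceil.$$

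Take $m$ groups of $n_0$ blocks, with $Q_i=\{(y,t):\|y\|\le t\le r\}$ and $x_0=0$. In group $j$, place an independent lock in a uniformly chosen block $i_j$. Regard its functions $\varphi_j,\Pi_j$ as functions of $x$. Define

$$u_0=\|x\|-2R,\qquad u_j=-\Pi_j-3j\beta\quad(1\le j\le m),\qquad u_{m+1}=-\frac r{16},$$

$$f(x)=\alpha\Big[\sum_{j=1}^m\varphi_j(x)+\max_p\Big\{\langle p,u(x)\rangle-\frac\beta2\|p\|^2\Big\}\Big],\tag{5.2}$$

where $p$ runs over the standard simplex. By Step 1, $f$ is a maximum of convex functions.

The maximizer $p=p(x)$ is the projection of $u/\beta$ onto the simplex. In particular, if one entry of $u$ is smaller than another by at least $\beta$, then its weight is zero and it can be deleted. We use the subgradient

$$g(x)=\alpha\Big[p_0\frac x{\|x\|}+\sum_{j=1}^m\big(\varphi_j'(x)-p_j\Pi_j'(x)\big)\Big].\tag{5.3}$$

The first term is absent when $\|x\|\le R$, since then $p_0=0$.

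Suppose that all locks are good. Let $x^*$ equal $r(v/\|v\|,1)$ in each lock, and zero elsewhere. Then $\|x^*\|=R$. By (5.1), only $u_{m+1}$ has positive weight at $x^*$. Hence $x^*$ attains the global lower bound

$$f^*=-\alpha\Big(\frac r{16}+\frac\beta2\Big).\tag{5.4}$$

*3. The interaction.* Assume again that all locks are good. In a block where $x$ and $x'$ agree, $\varphi_j'$ and $\Pi_j'$ do not change. With $p=p(x)$ and $p'=p(x')$, the left-hand side of (1.4) is therefore at most

$$\alpha\Big[10\|p-p'\|+\Big\|p_0\frac x{\|x\|}-p_0'\frac{x'}{\|x'\|}\Big\|\Big].$$

This does not exceed $17\alpha$. Also, $\|p-p'\|\le11\|x-x'\|/\beta$, and the second norm is at most $|p_0-p_0'|+2\|x-x'\|/R$. So the same expression does not exceed $123\alpha\|x-x'\|/\beta$.

Now $17\alpha=O(\varepsilon\sqrt m/R)$ and $123\alpha/\beta=O(\varepsilon m^2/R^2)$. For small $c_0$, either the first number is at most $M$, or the second is at most $L$. This proves (1.4). Finally, $\|g\|=O(\alpha\sqrt{mk})$ and $\operatorname{diam}Q=O(r\sqrt{mn_0})$, which gives the bound on $V$.

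*4. A simulated run.* Fix the random choices of a method making fewer than $mk/2$ calls. By adding idle calls, regard its output as test point number $mk/2$. Divide these points into $m$ phases of length $k/2$.

In phase $j$, the *simulated* oracle uses (5.2) and (5.3) with two changes. It deletes $\varphi_l$ and $u_l$ for all $l>j$. It also replaces $H_+$ by zero in lock $j$, so that $\varphi_j=\Phi_+$ and $\Pi_j=\min\{A,0\}$ there. We extend the method arbitrarily to inconsistent answers.

Call a test point $x$ of phase $j$ *regular* if the following conditions hold.

- (R1) In lock $j$, either $t=0$ or $H<0$.
- (R2) In every lock $l>j$, either $t=0$, or both $H<0$ and $\Phi<0$.
- (R3) Either $\|x\|\ge12R$, or $t\le\beta/10$ in every lock $l>j$.

If all locks are good, the two oracles agree at regular points. Indeed, (R1) and (R2) justify replacing $H_+$ and deleting $\varphi_l$, for both values and gradients. At $t=0$ this follows from the choice of $e_1$, along which $H$ and $\Phi$ are negative. Next, let $l>j$. If $\|x\|\ge12R$, then $u_0\ge10r\ge u_l+\beta$. Otherwise $u_l\le\beta-3l\beta\le u_j-2\beta$, because $\Pi_j\le0$. So $u_l$ can be deleted.

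*5. Regularity is likely.* In the simulated run, the points of phase $j$ are independent of the vectors and positions of all locks $l>j$. For one point and one such lock, (R2) fails with probability at most $e^{-d/8}+ke^{-d/(2048k)}$.

A point with $\|x\|<12R$ has at most $(120R/\beta)^2$ blocks with $t>\beta/10$. By the choice of $n_0$, the probability that (R3) ever fails is at most $1/10$.

For (R1), condition on everything except the vectors of lock $j$. The earlier phases do not use these vectors. Each answer in phase $j$ uses only $c$ and one vector $a_s$, the one active in $\Phi'$.

Fix a sequence of fewer than $k/2$ indices, and let $W$ be the set of its entries. Answer the method as if these indices were the active ones. Its next point is then a function of $c$ and $(a_s)_{s\in W}$. Put

$$c'=c-\frac8{\sqrt k}\sum_{s\in W}a_s,\qquad\lambda=1+64\Big(1-\frac{|W|}k\Big)\ge33.$$

Gaussian conditioning gives $v=c'/\lambda+v'$. Here $c'/\lambda\sim\mathcal N(0,I/(\lambda d))$. The vector $v'$ is a centered Gaussian with covariance at most $I/d$, independent of $c$ and $(a_s)_{s\in W}$.

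For $t>0$, each of the events $\|c'/\lambda\|>\frac14$ and $\langle v',y\rangle\ge t/4$ has probability at most $e^{-d/32}$. Outside these events, $H<0$. There are at most $k^{k/2}$ sequences, and the actual one is among them. Thus (R1) ever fails with probability at most $2mk^{k/2}e^{-d/32}$.

Recall that $d/k\ge\ln(bm)/c_1$. For small $c_1$, these estimates show that, with probability at least $1/2$, all locks are good and all simulated points are regular. On this event the true run coincides with the simulated one. Its output $x$ has $\Pi_m\le0$, so $u_m\ge-r/32$. By (5.4),

$$f(x)-f^*\ge\alpha r/32=2\varepsilon.$$

Averaging over the random choices of the method, we find one collection of good locks on which it fails with probability at least $1/2$. Since $mk/2=\Omega(bm/\ln(bm))$, this proves the theorem for $k\ge2$.

*6. Small blocks.* If $k=0$, then $b/\ln(bm)=O(1)$, and a lower bound of $m$ calls suffices. Use the same construction with $Q_i=[0,r]$, $\varphi=0$, $\Pi=t$, and phases of length one. Steps 2 and 3 remain valid, with $x^*$ equal to $r$ in each lock and $\|g\|=O(\alpha)$.

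The simulated oracle now only deletes $u_l$ for $l>j$. The point of phase $j$ is independent of $i_l$ for all $l\ge j$. Hence, with probability at least $9/10$, condition (R3) holds in every phase for all $l\ge j$. On this event the two runs coincide, and the error is at least $\alpha(r/32-\beta/10)>\varepsilon$. □

The non-separable term in (5.2) need not be convex, although $f$ is. Thus Theorem 4 settles the class (1.4), but leaves open whether the factor $b$ can be reduced for sums $h+\sum_i\varphi_i$ with convex $h$. We have not tried to optimize the powers of the logarithms.
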